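# A Sharp Computability Threshold for the Worst-Case Anisotropic Norm under Diagonal Time Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anisotropic norm interpolates between the scaled $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm, and for a known time invariant system it is computed by convex optimization. This paper studies its worst case over a diagonal uncertainty $\Delta$ made of causal linear time varying scalar contractions. The norm of a time varying system is understood as the upper limit of its finite horizon norms.

For systems $B\Delta C$ with constant matrices $B$ and $C$, the worst-case $\mathcal H_2$ and $\mathcal H_\infty$ norms are given by two semidefinite programs. It is shown that these two numbers determine the worst-case anisotropic norm within the factor $\sqrt{e/(e-1)}\approx1.258$, and that no algorithm, whatever its running time, guarantees a smaller factor at all anisotropy levels. The norm is uncomputable at every fixed positive rational level, although both limiting cases are convex problems. These results hold under any positive bound on the rate of variation of $\Delta$. The corresponding threshold is also found for robustly stable linear-fractional systems without a rate bound. The negative results rest on the theorem MIP\*=RE.

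## 1 Introduction

The $a$-anisotropic norm of Vladimirov, Kurdyukov and Semyonov [2] is the largest root mean square gain of a system over random disturbances whose entropy theoretic distance from white noise is at most $a$ per time step. Its version for time varying systems was developed in [3, 4].

Tchaikovsky, Kurdyukov and Timin [1] gave a convex bounded real lemma for this norm. It consists of a linear matrix inequality (LMI) and a determinant inequality, and it turns into the standard $\mathcal H_2$ and $\mathcal H_\infty$ criteria at $a=0$ and as $a\to\infty$. The lemma leads to convex controller synthesis [5]. These results suggest that the anisotropic norm is tractable whenever its two limiting cases are.

Model uncertainty is the natural test of this expectation. Against structured time varying uncertainty, scaled LMIs give the worst-case $\mathcal H_\infty$ norm exactly [8, 9]; see [10] for slow variation. Convex conditions for robust $\mathcal H_2$ performance are surveyed in [11]. For the anisotropic norm of systems with norm-bounded uncertainty, sufficient conditions are available [6, 7]. It is natural to ask whether an exact robust lemma exists and, if not, how small the conservatism can be made.

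This paper answers both questions for diagonal linear time varying uncertainty. We consider a class of systems for which both limiting cases are semidefinite programs. Their two values confine the anisotropic norm to an explicit interval. The main result is that it is undecidable whether the norm lies at the top of this interval or close to its bottom. As the required accuracy passes $\sqrt{e/(e-1)}$, the problem changes from convex to algorithmically unsolvable.

Familiar negative results in robustness analysis are of a different kind. The structured singular value is NP-hard to compute [12], and it is undecidable whether a joint spectral radius is at most one [13], but the latter can still be approximated to any accuracy.

Our source of undecidability is the theorem MIP\*=RE of Ji, Natarajan, Vidick, Wright and Yuen [14], used through projection games, for which see also [17]. The random subsets in our construction are modelled on Feige's partition systems [18], which produce the constant $1-1/e$ in covering problems. Fourier analytic reductions from projection games to matrix norms appear in [19]. The new step is to encode the value of a game in the spread of the singular values of a system while its worst-case $\mathcal H_2$ and $\mathcal H_\infty$ norms stay fixed.

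Section 2 contains the definitions. The main result is proved in Subsection 3.1, and its computational consequences are drawn in Subsection 3.2. Subsection 3.3 treats linear-fractional systems, and Subsection 3.4 discusses the limiting cases. Section 4 concludes.

### 1.1 Notation

Matrices are real unless stated otherwise. The operator norm is $\|F\|$, and $F$ is a contraction if $\|F\|\le1$. For an $(n\times n)$-matrix $Y$, put $\tau(Y):=\operatorname{tr}Y/n$. For any matrix $F$, put $|F|_2:=\tau(F^{\mathrm T}F)^{1/2}$. The positive and negative parts of a symmetric matrix are denoted by $Y_+$ and $Y_-$, so that $Y=Y_+-Y_-$. Projections are orthogonal. Signals are defined at times $k\ge0$, and $S$ is the unit delay.

## 2 Basic concepts of anisotropy-based analysis of uncertain systems

The anisotropy of a square integrable random vector $W\in\mathbb R^n$ with a density and differential entropy $\mathbf h(W)$ is

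$$
\mathbf A(W):=\frac n2\ln\Big(\frac{2\pi e}{n}\mathbf E|W|^2\Big)-\mathbf h(W).
$$

The $b$-anisotropic norm of a matrix $F$ with $n$ columns is defined [3] by

$$
|\!|\!|F|\!|\!|_b^2:=\sup\big\{\mathbf E|FW|^2/\mathbf E|W|^2:\ \mathbf A(W)\le b\big\}.
$$

It equals $|F|_2$ at $b=0$ and $\|F\|$ at $b=\infty$.

For a causal linear system $T$ with $m$ inputs, let $T_N$ be the matrix that maps the first $N$ input vectors to the first $N$ output vectors. Put

$$
|\!|\!|T|\!|\!|_a:=\limsup_{N\to\infty}|\!|\!|T_N|\!|\!|_{aN},\qquad 0\le a\le\infty. \tag{1}
$$

For stable time invariant systems this is the norm used in [1]; see [3]. As in [3, 4], the disturbances in (1) need not be stationary.

Fix $\nu>0$. An *admissible block* is a causal linear operator $\Delta_i$ on scalar $\ell_2$ signals such that

$$
\|\Delta_i\|\le1,\qquad \|S\Delta_i-\Delta_iS\|\le\nu .
$$

The second condition bounds the rate of variation as in [10], and it is void for $\nu=2$. Given $B\in\mathbb R^{p\times r}$ and $C\in\mathbb R^{r\times m}$, consider the uncertain system and its worst-case norm

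$$
T(\Delta):=B\operatorname{diag}(\Delta_1,\dots,\Delta_r)\,C,\qquad
\Gamma_a:=\sup_\Delta|\!|\!|T(\Delta)|\!|\!|_a, \tag{2}
$$

where the admissible blocks are chosen independently. System (2) is the modelling error of a plant whose uncertainty enters additively through $r$ scalar channels. We assume that it is not identically zero.

For $0<a<\infty$ we write

$$
\rho:=e^{-2a/m},\qquad\theta:=1-\rho .
$$

For $0<\varepsilon<1$, let $t(\rho,\varepsilon)$ be the root $t\in(\varepsilon,1)$ of

$$
\Big(\frac t\varepsilon\Big)^{\varepsilon}\Big(\frac{1-t}{1-\varepsilon}\Big)^{1-\varepsilon}=\rho. \tag{3}
$$

The root is unique because the left-hand side decreases from 1 to 0 on this interval. Put $t(\rho,1):=1$.

## 3 Robust anisotropic norm bounded real lemma

### 3.1 Main result: convex bounds and their optimality

The first theorem states what convex optimization provides.

**Theorem 1.** *For system (2) and any $\nu>0$,*

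$$
\Gamma_0^2=\max\Big\{\frac1m\sum_{i,j}(B^{\mathrm T}B)_{ij}(CC^{\mathrm T})_{ij}X_{ij}:\ X\succcurlyeq0,\ X_{ii}\le1\Big\}, \tag{4}
$$

$$
\Gamma_\infty^2=\min\big\{\widehat\gamma:\ B^{\mathrm T}B\preccurlyeq\Lambda,\ \ C^{\mathrm T}\Lambda C\preccurlyeq\widehat\gamma I_m,\ \ \Lambda\text{ diagonal}\big\}. \tag{5}
$$

*If $\varepsilon:=\Gamma_0^2/\Gamma_\infty^2$, then for every $0<a<\infty$,*

$$
\Big(1-\frac1e\Big)t(\rho,\varepsilon)\ <\ \rho\varepsilon+\theta\ \le\ \frac{\Gamma_a^2}{\Gamma_\infty^2}\ \le\ t(\rho,\varepsilon). \tag{6}
$$

The second theorem shows that no algorithm can, in general, tell the two ends of this interval apart.

**Theorem 2.** *There is an algorithm which, given rational numbers $\varepsilon\in(0,1)$ and $\delta>0$ and a Turing machine $\mathcal M$, produces rational matrices $B$, $C$ with the following properties. For every $\nu>0$, system (2) has*

$$
\Gamma_0^2=\varepsilon,\qquad\Gamma_\infty=1,
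$$

*and, for all $0<a<\infty$,*

$$
\begin{aligned}
\Gamma_a^2&=t(\rho,\varepsilon)&&\text{if $\mathcal M$ halts on the empty input},\\
\Gamma_a^2&\le\rho\varepsilon+\theta+\delta\sqrt\theta&&\text{otherwise}.
\end{aligned} \tag{7}
$$

**Remark 1.** Formula (4) is an application of Tsirelson's construction [16], and (5) is a static case of the scaling theorems [8–10]. Short proofs are included. In Theorem 2, the numbers of inputs and blocks depend on $\mathcal M$, $\varepsilon$ and $\delta$.

Three lemmas precede the proofs. The first concerns a single matrix.

**Lemma 1.** *Let $F$ have $n$ columns, let $0<b<\infty$, and put $\rho=e^{-2b/n}$, $\theta=1-\rho$. Then*

*(i) $|\!|\!|F|\!|\!|_b^2\ge\rho|F|_2^2+\theta\|F\|^2$.*

*Suppose also that $\|F\|\le1$ and $|F|_2^2\le\varepsilon$, where $0<\varepsilon<1$. Then*

*(ii) $|\!|\!|F|\!|\!|_b^2\le t(\rho,\varepsilon)$, with equality if $F^{\mathrm T}F$ is a projection of rank $\varepsilon n$;*

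*(iii) if $\tau\big((F^{\mathrm T}F-\varepsilon I)_+\big)\le\delta^2/8$ with $\delta>0$, then $|\!|\!|F|\!|\!|_b^2\le\rho\varepsilon+\theta+\delta\sqrt\theta$.*

*Proof.* A centred Gaussian vector whose covariance $\Sigma$ has unit trace has anisotropy $-\frac12\ln\det(n\Sigma)$. For $\Sigma=\rho I/n+\theta ff^{\mathrm T}$ with $|f|=1$, this is at most $b$. Choosing $f$ with $|Ff|=\|F\|$ gives (i).

Now let $\mathbf A(W)\le b$ and $\mathbf E|W|^2=1$, and put $\Sigma=\mathbf EWW^{\mathrm T}$. The maximum entropy inequality $\mathbf h(W)\le\frac12\ln\det(2\pi e\Sigma)$ gives $n(\det\Sigma)^{1/n}\ge\rho$. By the arithmetic-geometric mean inequality, $\operatorname{tr}(\Psi\Sigma)\ge\rho(\det\Psi)^{1/n}$ for all $\Psi\succ0$. Hence

$$
\mathbf E\,W^{\mathrm T}YW\le\eta-\rho\det(\eta I-Y)^{1/n}\qquad\text{whenever }Y\prec\eta I. \tag{8}
$$

This is the static form of the determinant inequality of [1].

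For (ii), put $t=t(\rho,\varepsilon)$, $v=t(1-t)/(t-\varepsilon)$ and $\eta=t+v$. Then $\eta-1=v\varepsilon/t>0$ and $\eta=v(1-\varepsilon)/(1-t)$. By concavity,

$$
\ln(\eta-\lambda)\ge(1-\lambda)\ln\eta+\lambda\ln(\eta-1),\qquad0\le\lambda\le1 .
$$

Averaging over the eigenvalues of $F^{\mathrm T}F$ and using (3), we obtain

$$
\det(\eta I-F^{\mathrm T}F)^{1/n}\ge\eta^{1-\varepsilon}(\eta-1)^\varepsilon=v/\rho .
$$

So (8) gives the bound $\eta-v=t$. If $F^{\mathrm T}F$ is a projection $\Pi$ of rank $\varepsilon n$, the Gaussian vector with covariance $\frac{t}{\varepsilon n}\Pi+\frac{1-t}{(1-\varepsilon)n}(I-\Pi)$ has anisotropy $b$ and attains this bound.

For (iii), put $H=F^{\mathrm T}F-\varepsilon I$. Since $\tau(H)\le0$, there is $q\in[0,1]$ for which $Y:=H_+-qH_-$ has zero trace. Then $H\preccurlyeq Y$, the eigenvalues of $Y$ lie in $[-\varepsilon,1-\varepsilon]$, and

$$
\tau(Y^2)\le2\tau(H_+)\le\delta^2/4 .
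$$

Take $\eta=1-\varepsilon+v$ with $v>0$. Each eigenvalue $\lambda$ of $Y$ satisfies

$$
\ln\Big(1-\frac\lambda\eta\Big)\ge-\frac{\lambda}{\eta-\lambda}\ge-\frac\lambda\eta-\frac{\lambda^2}{\eta v}.
$$

Therefore $\det(\eta I-Y)^{1/n}\ge\eta\exp(-\delta^2/(4\eta v))\ge\eta-\delta^2/(4v)$. By (8),

$$
|\!|\!|F|\!|\!|_b^2\le\varepsilon+\theta(1-\varepsilon)+\theta v+\frac{\delta^2}{4v}.
$$

The choice $v=\delta/(2\sqrt\theta)$ gives (iii). $\square$

The second lemma removes causality and the rate bound. For a tuple $U=(U_1,\dots,U_r)$ of $(d\times d)$-contractions, put

$$
T(U):=(B\otimes I_d)\operatorname{diag}(U_1,\dots,U_r)(C\otimes I_d).
$$

**Lemma 2.** *For all $\nu>0$ and $0\le a\le\infty$,*

$$
\Gamma_a=\sup_{d\ge1}\ \sup_U|\!|\!|T(U)|\!|\!|_{ad}.
$$

*Proof.* Up to the ordering of coordinates, $T(\Delta)_N=T(U)$ with $U_i=(\Delta_i)_N$. This proves the inequality "$\le$".

Conversely, fix $d$, $U$ and an integer $L\ge2$. Write time as $k=(jd+i)L+l$, where $j\ge0$, $0\le i<d$ and $0\le l<L$. This identifies the signal space with $\ell_2\otimes\mathbb R^d\otimes\mathbb R^L$. Put

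$$
\varphi_l=\min\{1,\ \nu l,\ \nu(L-1-l)\},\qquad\Phi=\operatorname{diag}(\varphi_l),\qquad\Delta_i=S^{dL}(I\otimes U_i\otimes\Phi).
$$

Each $\Delta_i$ is a strictly causal contraction.

To check the rate bound, write $S=I\otimes I\otimes J+S'$. Here $J$ is the shift in $\mathbb R^L$, and $S'$ carries samples with $l=L-1$ to samples with $l=0$. Since $\varphi_0=\varphi_{L-1}=0$, the product of $S'$ and $I\otimes U_i\otimes\Phi$ vanishes in either order. Hence $\|S\Delta_i-\Delta_iS\|\le\|J\Phi-\Phi J\|\le\nu$.

Let $W\in\mathbb R^{md}$ have $\mathbf A(W)\le ad$. On the horizon $N=ndL$, use an independent copy of $W$ as the input for each pair $(j,l)$ with $j<n$. This input has anisotropy $nL\,\mathbf A(W)\le aN$, and its power gain is

$$
\frac{n-1}{n}\,\tau(\Phi^2)\,\frac{\mathbf E|T(U)W|^2}{\mathbf E|W|^2}.
$$

Let $n\to\infty$ and then $L\to\infty$. Since $\tau(\Phi^2)\to1$, the inequality "$\ge$" follows. $\square$

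For the third lemma we recall two results on games. In a finite two-player game $G$, questions $(i,j)$ are drawn from a rational distribution. The players return answers $(\xi,\zeta)$, which are accepted or rejected by a rule depending on $(i,j)$. A strategy consists of a unit vector $\psi$ in a tensor product of finite-dimensional complex spaces and resolutions of the identity into projections $(M^i_\xi)_\xi$ and $(L^j_\zeta)_\zeta$. The answers occur with probability $\langle\psi,(M^i_\xi\otimes L^j_\zeta)\psi\rangle$. The supremum of the acceptance probability is $\operatorname{val}^*(G)$. It does not change if positive semidefinite operators are allowed in place of projections.

**(A)** [14, Section 12.2 and Definition 5.11]. From a Turing machine $\mathcal M$ one can compute a game $G$ with the following properties. If $\mathcal M$ does not halt, then $\operatorname{val}^*(G)\le1/2$. If $\mathcal M$ halts, then $G$ has a projective, consistent and commuting strategy that wins with probability one. This means that the two spaces coincide, that $(E\otimes I)\psi=(I\otimes E)\psi$ for every projection $E$ of the strategy, and that $M^i_\xi$ commutes with $L^j_\zeta$ whenever $(i,j)$ has positive probability.

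**(B)** [15, Theorem 1]. Let $G^n$ be the game in which $n\ge2$ independent instances of $G$ are played at once and all must be won. If $\operatorname{val}^*(G)\le1-q$ with $q>0$, then $\operatorname{val}^*(G^n)\le c_0s_Gq^{-17}n^{-1/4}\log n$, where $c_0$ is universal and $s_G$ is the bit length of the answers.

**Lemma 3.** *From $\mathcal M$ and a rational $\omega>0$ one can compute*

- *finite sets $\mathcal X$, $\mathcal Y$, $\mathcal B$ and $\mathcal A=\{0,1\}^\ell$, with $\ell$ even;*
- *maps $\pi_{xy}:\mathcal A\to\mathcal B$;*
- *a distribution $\mu(x,y)=\mu(y)u_{xy}^2$ on $\mathcal X\times\mathcal Y$ with positive marginals $\mu(x)$, $\mu(y)$, where $\mu(y)$ and $u_{xy}$ are rational and $\sum_xu_{xy}^2=1$,*

*such that the following assertions hold.*

*(i) If $\mathcal M$ halts, there are resolutions of the identity in some $\mathbb R^d$ into projections $(P^x_\alpha)_{\alpha\in\mathcal A}$ and $(Q^y_\beta)_{\beta\in\mathcal B}$ such that*

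$$
\sum_{\alpha:\,\pi_{xy}(\alpha)=\beta}P^x_\alpha=Q^y_\beta\qquad\text{whenever }\mu(x,y)>0. \tag{9}
$$

*(ii) If $\mathcal M$ does not halt, then for all positive semidefinite matrices $A^x_\alpha$, $Z^y_\beta$ of any common size with $\sum_\alpha A^x_\alpha\preccurlyeq I$ and $\sum_\beta Z^y_\beta\preccurlyeq I$,*

$$
\sum_{x,y}\mu(x,y)\sum_\alpha\tau\big(A^x_\alpha Z^y_{\pi_{xy}(\alpha)}\big)\le\omega. \tag{10}
$$

*Proof.* We use the standard oracularization of a game (cf. [14, Section 9]). Take $G$ from (A). We may assume that every question pair of positive probability has an accepted answer pair. Indeed, otherwise $\mathcal M$ does not halt, and we replace $G$ by the game in which the first player must guess a uniform bit sent only to the second.

Define a game $G'$ as follows. Draw $(i,j)$ as in $G$. The first player receives $(i,j)$ and names an accepted pair $(\xi,\zeta)$. The second receives $(1,i)$ or $(2,j)$, with equal probabilities, and must return $\xi$ or $\zeta$, respectively. The winning answer of the second player is thus a function of the questions and of the answer of the first.

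Suppose $\mathcal M$ halts. Regard $\psi$ as a matrix $\Psi$. Consistency reads $E\Psi=\Psi E^{\mathrm T}$, so the range of $\Psi$ is invariant under all projections of the strategy. For a rejected answer pair on questions of positive probability, consistency also gives $M^i_\xi L^j_\zeta\Psi=0$. On the range of $\Psi$, the products $M^i_\xi L^j_\zeta$ over accepted pairs are therefore projections that sum to the identity, with marginals $M^i_\xi$ and $L^j_\zeta$. This is (9) for $G'$.

Suppose $\mathcal M$ does not halt. Consider a strategy for $G'$ that loses with probability $q$. Let $E^{ij}_\xi$ be the projection of the first player corresponding to the first component $\xi$, and let $E^{1,i}_\xi$, $E^{2,j}_\zeta$ be those of the second player. The unit vectors

$$
v_{ij}=\big((E^{ij}_\xi\otimes I)\psi\big)_\xi,\qquad v_i=\big((I\otimes E^{1,i}_\xi)\psi\big)_\xi
$$

satisfy $\mathbf E|v_{ij}-v_i|^2\le4q$. If $j'$ is an independent copy of $j$ given $i$, it follows that $\mathbf E|v_{ij}-v_{ij'}|^2\le16q$.

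Now play $G$ by letting the first player sample $j'$ and measure $E^{ij'}$, while the second measures $E^{2,j}$. The losing probability is $\mathbf E|R_{ij}v_{ij'}|^2$, where $R_{ij}$ is the projection

$$
R_{ij}=\bigoplus_\xi\ I\otimes\sum_{\zeta:\,(\xi,\zeta)\text{ rejected}}E^{2,j}_\zeta .
$$

Since $\mathbf E|R_{ij}v_{ij}|^2\le2q$, we obtain $1/2\le(4+\sqrt2)^2q\le30q$. Thus $\operatorname{val}^*(G')\le59/60$.

By (B), we can compute $n$ such that $\operatorname{val}^*((G')^n)\le\omega/2$ in the nonhalting case. Take the questions, maps and distribution of $(G')^n$. Identity (9) passes to tensor products and to the real representation of complex matrices. In (ii), the matrices can be increased so that they sum to the identity, and then $\tau(AZ)=\langle\psi,(A\otimes Z^{\mathrm T})\psi\rangle$ for $\psi=d^{-1/2}\sum_ke_k\otimes e_k$. This gives (10) with $\omega/2$.

Finally, for each $x$, label the answers of the first player by a surjection from $\{0,1\}^\ell$ with a common even $\ell$. This preserves both assertions. Rational points are dense in the unit sphere, so for each $y$ one can find a rational unit vector $(u_{xy})_x$ with the same support as $\mu(\cdot\,|y)$ and with $u_{xy}^2\le2\mu(x|y)$. Replacing $\mu(x|y)$ by $u_{xy}^2$ preserves (9) and at most doubles the sum in (10). $\square$

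*Proof of Theorem 1.* We use Lemma 2 throughout.

The quantity $|T(U)|_2^2$ equals the objective in (4) at $X_{ij}=\tau(U_i^{\mathrm T}U_j)$, and this $X$ is feasible. Conversely, write a feasible $X$ as $X_{ij}=v_i^{\mathrm T}v_j$ with $v_i\in\mathbb R^r$. Take pairwise anticommuting real symmetric matrices $J_1,\dots,J_r$ with $J_k^2=I$, and put $U_i=\sum_kv_{ik}J_k$. Then $\|U_i\|=|v_i|\le1$ and $\tau(U_i^{\mathrm T}U_j)=X_{ij}$. This proves (4).

If $(\Lambda,\widehat\gamma)$ is feasible in (5), then $T(U)^{\mathrm T}T(U)\preccurlyeq C^{\mathrm T}\Lambda C\otimes I\preccurlyeq\widehat\gamma I$. Problem (5) is strictly feasible and attains its minimum. By semidefinite duality, its value equals $\operatorname{tr}(BPB^{\mathrm T})$ for some $P,\Sigma\succcurlyeq0$ with $\operatorname{tr}\Sigma=1$ and $P_{ii}=(C\Sigma C^{\mathrm T})_{ii}$.

Factor $P=VV^{\mathrm T}$ and $\Sigma=WW^{\mathrm T}$, where $V$ and $W$ both have $d$ columns. The $i$th rows of $CW$ and $V$ have the same length, so an orthogonal matrix $U_i$ maps the former to the latter. Then $T(U)$ maps $W$, viewed as a unit vector, to $BV$. This proves (5).

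For (6), scale $B$ so that $\Gamma_\infty=1$. The upper bound is Lemma 1(ii), or is trivial if $\varepsilon=1$. For the lower bound, choose $U'$ with $\|T(U')\|$ close to 1 and $U''$ with $|T(U'')|_2^2$ close to $\varepsilon$. The direct sum of $U'$ and many copies of $U''$ has both properties, and Lemma 1(i) applies.

The first inequality in (6) is clear for $\varepsilon=1$. For $\varepsilon<1$, the weighted arithmetic-geometric mean inequality and (3) give

$$
1-t+\frac te\ \ge\ \Big(\frac{1-t}{1-\varepsilon}\Big)^{1-\varepsilon}\Big(\frac{t}{e\varepsilon}\Big)^{\varepsilon}=\rho e^{-\varepsilon}>\rho(1-\varepsilon).
$$

Since $\rho\varepsilon+\theta=1-\rho(1-\varepsilon)$, this is the required inequality. $\square$

*Proof of Theorem 2.* **Construction.** Apply Lemma 3 with $\sqrt\omega\le\delta^2/8$. Choose an even common denominator $m$ of the numbers

$$
\mu(y)\,\varepsilon^{|g|}(1-\varepsilon)^{|\mathcal B|-|g|},\qquad y\in\mathcal Y,\quad g\subseteq\mathcal B, \tag{11}
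$$

so large that

$$
m\varepsilon\mu(x)\ge2\ \text{ for all }x,\qquad 2\sqrt{2|\mathcal X|/m}\le\delta^2/16. \tag{12}
$$

Label the inputs $c=1,\dots,m$ by pairs $(y_c,g_c)$ with the frequencies (11). For a uniformly chosen $c$, the label $y_c$ has law $\mu(y)$. The events $\{\beta\in g_c\}$ have probability $\varepsilon$ and are independent of each other and of $y_c$.

The blocks are indexed by $(x,s,\sigma)\in\mathcal X\times\mathcal A\times\{\pm1\}^m$, and the outputs by $(x,\alpha,c)$. Let $\chi_{x\alpha c}=1$ if $\pi_{xy_c}(\alpha)\in g_c$, and $\chi_{x\alpha c}=0$ otherwise. Define

$$
\begin{aligned}
C_{(x,s,\sigma),\,c}&=2^{-(\ell+m)/2}\,\sigma_c\,u_{xy_c},\\
B_{(x,\alpha,c),\,(x,s,\sigma)}&=2^{-(\ell+m)/2}\,(-1)^{\alpha\cdot s}\,\sigma_c\,\chi_{x\alpha c}.
\end{aligned} \tag{13}
$$

The entries of $B$ with different row and column labels $x$ are zero. All entries are rational. The columns of $C$ are orthonormal, and so are the nonzero rows of $B$. Hence $\|T(U)\|\le1$ for all tuples of contractions $U=(U_{x,s,\sigma})$.

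**Structure of $T(U)$.** Averaging uniformly over $(s,\sigma)$, put

$$
K^x_\alpha=\mathbf E\big[(-1)^{\alpha\cdot s}U_{x,s,\sigma}\big],\qquad
K^x_{\alpha,cc'}=\mathbf E\big[(-1)^{\alpha\cdot s}\sigma_c\sigma_{c'}U_{x,s,\sigma}\big].
$$

Thus $K^x_{\alpha,cc}=K^x_\alpha$. The block of $T=T(U)$ in row $(x,\alpha,c)$ and column $c'$ is $\chi_{x\alpha c}\,u_{xy_{c'}}K^x_{\alpha,cc'}$. Write $T=T_{\rm d}+T_{\rm o}$, where $T_{\rm d}$ contains the blocks with $c=c'$ and $T_{\rm o}$ contains the rest.

Put $A^x_\alpha=(K^x_\alpha)^{\mathrm T}K^x_\alpha$ and $h_x=\sum_\alpha\tau(A^x_\alpha)$. Parseval's identity on $\mathcal A\times\{\pm1\}^m$ gives

$$
\sum_\alpha A^x_\alpha+\sum_\alpha\sum_{c<c'}(K^x_{\alpha,cc'})^{\mathrm T}K^x_{\alpha,cc'}\preccurlyeq I .
$$

Consequently $\sum_\alpha A^x_\alpha\preccurlyeq I$ and

$$
|T_{\rm o}|_2^2\le\frac2m\sum_x(1-h_x)\le\frac{2|\mathcal X|}m. \tag{14}
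$$

The other part satisfies

$$
T_{\rm d}^{\mathrm T}T_{\rm d}=\bigoplus_{c=1}^m\ \sum_{\beta\in g_c}Z^{y_c}_\beta,\qquad
Z^y_\beta:=\sum_xu_{xy}^2\sum_{\alpha:\,\pi_{xy}(\alpha)=\beta}A^x_\alpha. \tag{15}
$$

Here $\sum_\beta Z^y_\beta\preccurlyeq I$, so $\|T_{\rm d}\|\le1$. Averaging over $c$ gives $|T_{\rm d}|_2^2=\varepsilon\sum_x\mu(x)h_x$.

**The limiting norms.** The matrices $T_{\rm d}$ and $T_{\rm o}$ have disjoint supports. By (12) and (14),

$$
|T|_2^2\le\varepsilon-\sum_x\Big(\varepsilon\mu(x)-\frac2m\Big)(1-h_x)\le\varepsilon .
$$

If all $U_{x,s,\sigma}$ equal the scalar 1, then $T_{\rm o}=0$ and $h_x=1$. In this case $|T|_2^2=\varepsilon$, and any column with $g_c=\mathcal B$ has unit length. By Lemma 2, $\Gamma_0^2=\varepsilon$ and $\Gamma_\infty=1$, whether or not $\mathcal M$ halts.

**The halting case.** Take the orthogonal matrices $U_{x,s,\sigma}=\sum_\alpha(-1)^{\alpha\cdot s}P^x_\alpha$. Then $K^x_\alpha=P^x_\alpha$ and $T_{\rm o}=0$, and (9) gives $Z^y_\beta=Q^y_\beta$. By (15), $T^{\mathrm T}T$ is a projection of normalized trace $\varepsilon$. Lemmas 1(ii) and 2 give $\Gamma_a^2=t(\rho,\varepsilon)$.

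**The nonhalting case.** Let $U$ be arbitrary. Expanding one factor $Z^y_\beta$ and applying (10), we obtain

$$
\sum_y\mu(y)\sum_\beta\tau\big((Z^y_\beta)^2\big)
=\sum_{x,y}\mu(x,y)\sum_\alpha\tau\big(A^x_\alpha Z^y_{\pi_{xy}(\alpha)}\big)\le\omega. \tag{16}
$$

By (15), $T_{\rm d}^{\mathrm T}T_{\rm d}\preccurlyeq\varepsilon I+Y_0$, where

$$
Y_0=\bigoplus_c\sum_\beta\big(\mathbf 1_{\{\beta\in g_c\}}-\varepsilon\big)Z^{y_c}_\beta .
$$

The centred indicators are independent and have variance $\varepsilon(1-\varepsilon)\le1/4$. So (16) gives $|Y_0|_2^2\le\omega/4$.

Next, $T^{\mathrm T}T\preccurlyeq\varepsilon I+Y_1$ with the symmetric matrix $Y_1=Y_0+T^{\mathrm T}T_{\rm o}+T_{\rm o}^{\mathrm T}T_{\rm d}$. By monotonicity of eigenvalues, (12) and (14),

$$
\tau\big((T^{\mathrm T}T-\varepsilon I)_+\big)\le\tau\big((Y_1)_+\big)\le|Y_1|_2\le\frac{\sqrt\omega}2+2|T_{\rm o}|_2\le\frac{\delta^2}8 .
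$$

Lemma 1(iii) applies to every $T(U)$, and Lemma 2 yields the second line of (7). $\square$

### 3.2 Computing the worst-case anisotropic norm

Let a problem instance consist of rational $B$, $C$ and a rational $\rho\in(0,1)$, which specifies the level $a=-\frac m2\ln\rho$. A *$\kappa$-approximation* is an algorithm that returns, on every instance, a rational $\gamma$ with $\Gamma_a\le\gamma\le\kappa\Gamma_a$. Its running time is not restricted.

**Corollary 1.** *For systems (2) and any fixed $\nu>0$, the following assertions hold.*

*(i) A $\kappa$-approximation exists if and only if $\kappa\ge\sqrt{e/(e-1)}$.*

*(ii) For each fixed rational $a>0$, no algorithm computes $\Gamma_a$ from $B$, $C$ to arbitrary prescribed accuracy.*

*(iii) Let an algorithm enumerate valid bounds $\Gamma_a<\gamma$, with rational $\gamma$, for problem instances. Then for any rational $\varepsilon,\rho\in(0,1)$ and $\delta>0$, there is an instance with this $\rho$ and with*

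$$
\Gamma_0^2=\varepsilon,\qquad\Gamma_\infty=1,\qquad\Gamma_a^2\le\rho\varepsilon+\theta+\delta,
$$

*for which the algorithm lists no bound with $\gamma^2<t(\rho,\varepsilon)$.*

*Proof.* (i) The values of (4) and (5) and the root of (3) can be computed to any accuracy. Since the first inequality in (6) is strict, a rational $\gamma$ with

$$
t(\rho,\varepsilon)\,\Gamma_\infty^2<\gamma^2<\frac e{e-1}(\rho\varepsilon+\theta)\,\Gamma_\infty^2
$$

can be found. This proves sufficiency.

For necessity, put $t=e\varepsilon$ in (3) and let $\varepsilon\to0$. Then $\theta=(e-2)\varepsilon+O(\varepsilon^2)$, so $t/(\rho\varepsilon+\theta)\to e/(e-1)$. If $\kappa^2<e/(e-1)$, continuity therefore provides rational $\varepsilon$, $\rho$, $\delta$ and $q$ with

$$
\kappa^2(\rho\varepsilon+\theta+\delta)<q<t(\rho,\varepsilon).
$$

On the systems of Theorem 2, a $\kappa$-approximation would return $\gamma^2>q$ exactly when $\mathcal M$ halts. This is impossible.

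(ii) Take $\varepsilon=1/2$. Then $t=\frac12+\frac12\sqrt{\theta(2-\theta)}$ and

$$
t-(\rho\varepsilon+\theta)=\tfrac12\sqrt\theta\,\big(\sqrt{2-\theta}-\sqrt\theta\big)\ge\tfrac12\rho\sqrt\theta\ge\tfrac12e^{-2a}\sqrt\theta .
$$

For $\delta<e^{-2a}/2$, the two cases in (7) are separated by a positive computable gap. Computing $\Gamma_a$ would thus decide halting.

(iii) Suppose the assertion fails. Then, on the system of Theorem 2, the algorithm lists a bound with $\gamma^2<t(\rho,\varepsilon)$ if and only if $\mathcal M$ does not halt. The nonhalting machines would be recursively enumerable, which is false. $\square$

**Remark 2.** Assertion (iii) covers every effectively generated hierarchy of sufficient conditions with algorithmically checkable certificates. Examples are conditions built from determinant inequalities, LMIs, dynamic multipliers and sums of squares. Such conditions may improve on (6) for particular systems, but not in the worst case.

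### 3.3 Linear-fractional uncertainty

Let $M$ be a stable time invariant system with a rational state-space realization, and replace (2) by

$$
T(\Delta)=M_{22}+M_{21}\Delta(I-M_{11}\Delta)^{-1}M_{12},\qquad\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_r). \tag{17}
$$

In this subsection there is no rate bound. We assume robust stability in the form $\|\Lambda M_{11}\Lambda^{-1}\|_\infty<1$ for some diagonal $\Lambda\succ0$. By [8, 9], $\Gamma_\infty$ is then the infimum of those $\gamma$ for which

$$
\big\|\operatorname{diag}(\Lambda,\gamma^{-1}I)\,M\operatorname{diag}(\Lambda^{-1},I)\big\|_\infty<1
$$

for some diagonal $\Lambda\succ0$. This is an LMI problem.

**Theorem 3.** *Fix $\rho\in(0,1)$, and use the level $a=-\frac m2\ln\rho$ for systems with $m$ inputs. For robustly stable systems (17) with $\nu=2$,*

$$
\sqrt\theta\,\Gamma_\infty\le\Gamma_a\le\Gamma_\infty .
$$

*On this class, a $\kappa$-approximation exists for every $\kappa>\theta^{-1/2}$ and for no $\kappa<\theta^{-1/2}$.*

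*Proof.* The two inequalities follow from Lemma 1(i) and $\|T_N\|\to\|T\|$. Computing $\Gamma_\infty$ gives the positive assertion.

For the negative assertion, use (13) with $\varepsilon=1/2$, small $\omega$ and large $m$. Obtain $B_1$ and $B_2$ from $B$ by replacing $\chi$ with $2\chi-1$ and with $1$, respectively. Consider

$$
T=C^{\mathrm T}\Delta'B_2^{\mathrm T}B_1\Delta C
$$

with independent diagonal uncertainties $\Delta$ and $\Delta'$. This is a contraction of the form (17). Its block $M_{11}$ is constant and strictly triangular, so the stability assumption holds.

Suppose $\mathcal M$ halts. In both $\Delta$ and $\Delta'$ use the blocks $S^d(I\otimes U_{x,s,\sigma})$, where the matrices from the halting case of Theorem 2 act on consecutive groups of $d$ samples. Then $T$ applies the orthogonal matrix $\bigoplus_c\sum_\beta(2\cdot\mathbf 1_{\{\beta\in g_c\}}-1)Q^{y_c}_\beta$ to each group, with delay $2d$. Hence $\Gamma_a=1$.

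Suppose $\mathcal M$ does not halt. By causality, $T_N=T_2(U')^{\mathrm T}T_1(U)$, where $T_k$ is formed from $(B_k,C)$, $U=\Delta_N$ and $U'=(\Delta'_N)^{\mathrm T}$. Split both factors as in the proof of Theorem 2. By (14), omitting the two parts $T_{\rm o}$ changes $T_N$ by at most $2\sqrt{2|\mathcal X|/m}$ in the norm $|\cdot|_2$. What remains is

$$
\bigoplus_c\sum_\beta\big(2\cdot\mathbf 1_{\{\beta\in g_c\}}-1\big)(H'_{y_c\beta})^{\mathrm T}H_{y_c\beta}. \tag{18}
$$

Here $H_{y\beta}$ is the column of the matrices $u_{xy}K^x_\alpha$ with $\pi_{xy}(\alpha)=\beta$, so that $H_{y\beta}^{\mathrm T}H_{y\beta}=Z^y_\beta$. Primes refer to $U'$.

By the Cauchy–Schwarz inequality, $|(H')^{\mathrm T}H|_2^2\le|H^{\mathrm T}H|_2\,|(H')^{\mathrm T}H'|_2$. The signs in (18) are independent and centred. So (16), applied to $U$ and to $U'$, bounds the squared norm of (18) by $\omega$. Therefore

$$
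|T_N|_2\le\sqrt\omega+2\sqrt{2|\mathcal X|/m}.
$$

For any prescribed $\varepsilon'\in(0,1)$ we can thus ensure $|T_N|_2^2\le\varepsilon'$, and Lemma 1(ii) gives $\Gamma_a^2\le t(\rho,\varepsilon')$. By (3), $t(\rho,\varepsilon')\to\theta$ as $\varepsilon'\to0$. A $\kappa$-approximation with $\kappa^2\theta<1$ would therefore decide halting. $\square$

### 3.4 Limiting cases

Let us return to systems (2). The two bounds on $\Gamma_a^2/\Gamma_\infty^2$ in (6) tend to $\varepsilon$ as $a\to0$ and to 1 as $a\to\infty$. In these limits Theorem 1 reduces to the exact convex formulas (4) and (5). For the systems of Theorem 2, both limiting worst cases are attained at the constant uncertainty $\Delta=I$.

The difficulty appears in the first correction at $a=0$. For fixed $m$ and $0<\varepsilon<1$,

$$
t(\rho,\varepsilon)=\varepsilon+2\sqrt{\varepsilon(1-\varepsilon)a/m}+O(a),\qquad\rho\varepsilon+\theta=\varepsilon+O(a).
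$$

For a time invariant system, the coefficient of $\sqrt a$ is known to be governed by the variance of the squared singular values, that is, by the $\mathcal H_2$ and $\mathcal H_4$ norms [20]. Relations (15) and (16) tie this variance to the value of a game.

**Remark 3.** The same systems apply to the $\mathcal H_4$ norm itself. Its worst-case fourth power, $\sup_\Delta\limsup_N\tau\big((T_N^{\mathrm T}T_N)^2\big)$, equals $\varepsilon$ in the halting case, by the blocks constructed in Lemma 2. Otherwise it is at most $\varepsilon^2+\delta^2/4$, because $\lambda^2\le\varepsilon^2+2(\lambda-\varepsilon)_+$ on $[0,1]$. Hence no algorithm approximates the worst-case $\mathcal H_4$ norm of systems (2) within any constant factor.

## 4 Conclusion

Under diagonal linear time varying uncertainty, the anisotropic norm bounded real lemma has no exact and algorithmically verifiable robust counterpart. This is so even for systems $B\Delta C$ with arbitrarily slowly varying blocks, whose worst-case $\mathcal H_2$ and $\mathcal H_\infty$ norms are given by semidefinite programs. For these systems, interpolation between the two programs achieves the factor $\sqrt{e/(e-1)}$, and no algorithm achieves a smaller one uniformly in the anisotropy level. For robustly stable linear-fractional systems with no rate bound and fixed $a/m$, the threshold is $(1-e^{-2a/m})^{-1/2}$.

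The reductions use dynamic time varying blocks, unbounded numbers of blocks and inputs, and the disturbances allowed by (1). They do not settle the cases of time invariant uncertainty, a single full block, or disturbances required to be stationary.
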